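# Crank–Nicolson schemes for optimal control problems with a gradient nonlinearity: the limit of the discrete minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apel and Flaig gave three Crank–Nicolson schemes for linear parabolic control problems for which discretizing and forming the optimality system commute. We ask whether the discrete minimizers are still the right ones when the problem is not convex. For unconstrained distributed control of $y_t-\Delta y=F(\nabla y)+u$ on a torus of dimension at most three, with $F$ smooth with bounded derivatives, we determine the Γ-limit of each scheme. The midpoint variant converges to the given problem. The Störmer–Verlet and Galerkin variants converge to a problem with an additional oscillating state. This problem depends on the mesh generating function, and its minimum can be an arbitrarily small fraction of the true one. At a smooth solution satisfying the second order sufficient condition, an explicit number decides, except at its critical value, whether a second order accurate discrete local minimizer exists. Convergence of the minima is restored by a sufficiently strong exponential grading of the time steps or, with linear finite elements on uniform meshes, by $\tau=o(h)$. The choice $\tau=h$ does not suffice.

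## 1 Introduction

The new result of this paper is that a stable second order scheme for which discretization and optimization commute can converge to the wrong optimal control problem. We identify this problem and show how to avoid it.

Apel and Flaig [2] treat the linear heat equation with three schemes, (CN1), (G1) and (CN2). These differ only in a quadrature rule: trapezoidal rule, exact integration or midpoint rule. The authors see no general reason to prefer one of them, allow smooth mesh generating functions, and propose the coupling $\tau=\mathcal O(h)$. Their commutation property concerns the first order conditions. It is natural to ask whether second order conditions and minimality survive the discretization too.

We study this question for the problem

$$\min\ \frac12\|y-y_d\|^2_{L^2(Q)}+\frac\nu2\|u\|^2_{L^2(Q)},\qquad y_t-\Delta y=F(\nabla y)+u,\quad y(0)=0. \tag{1}$$

Throughout, $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\le3$, $Q=(0,T)\times\Omega$, $\nu>0$ and $y_d\in C([0,T],L^2(\Omega))$. The function $F\in C^\infty(\mathbb R^d)$ satisfies $F(0)=0$, and each of its derivatives of order at least one is bounded.

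The mechanism is the following. A control of size one that changes sign in every step can sustain a state component $(-1)^i\tau\,G(t_i,x,x/\tau)$. This component tends to zero, but its gradient does not. Every symmetric quadrature rule other than the midpoint rule passes this gradient to $F$. The optimizer thus obtains a source term that does not exist in (1), and it may be cheaper than the control it replaces.

For linear-quadratic problems, second order convergence of Crank–Nicolson schemes is proved in [2], by Meidner and Vexler [12], and by von Daniels, Hinze and Vierling [7]. Flaig [9] treats higher order schemes. These problems are convex, so our question does not arise. For nonlinear ordinary differential equations, Hager [10] shows that coercivity yields accurate discrete local minimizers for Runge–Kutta schemes with positive weights that satisfy his order conditions. Theorem 4.1 shows that coercivity is not enough in the parabolic case and supplies the missing condition.

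The convergence results for nonlinear parabolic problems by Neitzel and Vexler [13] and by Blank and Meisinger [5] use dissipative schemes. Γ-convergence has been applied to the closely related minimum action methods [11, 15], where the limit is the original problem.

Several ingredients are known. The weak damping of the Crank–Nicolson scheme is classical [14]. Spurious high frequencies spoil the discrete control of waves [16], and optimizers exploit checkerboard patterns in layout optimization [8]. Oscillations and quadrature-induced local minima in discretized control problems are studied in [4] and [3]. We use Γ-convergence [6], two-scale test functions [1], and the localization argument behind Gårding's inequality. To our knowledge the limit problem, the threshold and the effect of the time grid are new.

Section 2 introduces the schemes and Section 3 determines their limits. Section 4 contains the threshold and the error estimate, and Section 5 the remedy by variable time steps. Section 6 gives an explicit example and treats finite elements.

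## 2 Time discretizations

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(Q)$, or of $L^2(0,T)$ for functions of time only. An index $\Omega$ refers to $L^2(\Omega)$. Let

$$Y=\{y\in H^1((0,T),L^2(\Omega))\cap L^2((0,T),H^2(\Omega)):\ y(0)=0\}\subset C([0,T],H^1(\Omega)).$$

With $Ly=y_t-\Delta y$ and $U(y)=Ly-F(\nabla y)$, problem (1) is the minimization over $Y$ of

$$J(y)=\tfrac12\|y-y_d\|^2+\tfrac\nu2\|U(y)\|^2 .$$

### 2.1 The three schemes

Fix a mesh generating function $k\in C^\infty[0,1]$ with $k(0)=0$, $k(1)=T$ and $k'>0$. Put $t_i=k(i/N)$, $\tau_i=t_i-t_{i-1}$, $\tau=T/N$ and $a=k'\circ k^{-1}/T$. Then $\tau_i=\tau a(t)+\mathcal O(\tau^2)$ on $[t_{i-1},t_i]$, and $a=1$ for equidistant grids. We always assume that $\tau$ is small. Limits refer to $\tau\to0$, and constants do not depend on $\tau$.

For a function $v$ that is continuous in time, let $v_i=v(t_i)$ and let $I_\tau v$ be its piecewise linear interpolant. Define piecewise constant functions by

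$$v^m=\tfrac12(v_i+v_{i-1}),\qquad v^o=\tfrac12(v_i-v_{i-1}),\qquad \sigma=(-1)^i\qquad\text{on }(t_{i-1},t_i).$$

Since $\tau_{i+1}-\tau_i=\mathcal O(\tau^2)$, we have $\int_0^t\sigma=\mathcal O(\tau)$. By the Arzelà–Ascoli theorem,

$$\int_0^T\sigma\,\varphi_\tau\,dt\to0\quad\text{for every bounded equicontinuous family }\varphi_\tau. \tag{2}$$

Let $Y_\tau=I_\tau Y\cap Y$ be the space of continuous, piecewise linear, $H^2(\Omega)$-valued functions vanishing at $t=0$. A quadrature rule is a symmetric probability measure $\rho$ on $[-1,1]$. Put

$$\theta=\int s^2\,d\rho(s),\qquad F_\rho(\xi,\xi')=\int F(\xi+s\xi')\,d\rho(s).$$

The function $F_\rho$ is Lipschitz continuous and even in $\xi'$. The discrete control belonging to $y\in Y_\tau$ is

$$U_\tau(y)=L_\tau y-F_\rho(\nabla y^m,\nabla y^o),\qquad L_\tau y=y_t-\Delta y^m,$$

and the discrete problem is the minimization over $Y_\tau$ of

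$$J_\tau(y)=\tfrac12\|(y-y_d)^m\|^2+\tfrac\theta2\|(y-y_d)^o\|^2+\tfrac\nu2\|U_\tau(y)\|^2 .$$

For $F=0$ the following choices give the schemes of [2].

| Scheme | $\rho$ | $\theta$ |
|---|---|---|
| (CN1), Störmer–Verlet | $\frac12(\delta_{-1}+\delta_1)$ | $1$ |
| (G1), Galerkin | $\frac12\,ds$ | $1/3$ |
| (CN2), midpoint | $\delta_0$ | $0$ |

**Remark 2.1.** The commutation property holds for every $F$. With $p=\nu U_\tau(y)$, the equation $J_\tau'(y)=0$ reads

$$\sum_i\tau_i\int\Big[(y-I_\tau y_d,z)_\Omega+(p,Lz-F'(\nabla y)\cdot\nabla z)_\Omega\Big]\big(t_{i-\frac12}+\tfrac{s\tau_i}2\big)\,d\rho(s)=0\qquad\forall z\in Y_\tau .$$

This is the Galerkin discretization of the adjoint equation with the rule $\rho$.

### 2.2 Stability

We equip $Y_\tau$ with the norm $\|z\|_\tau=\|L_\tau z\|$.

**Lemma 2.2.**

(a) *For $z\in Y_\tau$ we have $\|z\|_\tau^2=\|z_t\|^2+\|\Delta z^m\|^2+\|\nabla z_N\|_\Omega^2$ and*
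$$\max_i\|z_i\|_{H^1(\Omega)}+\tau\max_i\|\Delta z_i\|_\Omega\lesssim\|z\|_\tau .$$

(b) *$U_\tau$ maps $Y_\tau$ bijectively onto the piecewise constant controls. Both $\|U_\tau(y+z)-U_\tau(y)\|$ and $\|U_\tau'(y)z\|$ are equivalent to $\|z\|_\tau$, uniformly in $y$. Likewise $U$ and $U'(y)$ are bi-Lipschitz maps of $Y$ onto $L^2(Q)$. The functionals $J_\tau$ and $J$ attain their minima.*

(c) *If $\|y_\tau\|_\tau$ is bounded, then for a subsequence and some $y\in Y$,*
$$y_\tau\to y\ \text{ in }C([0,T],L^2(\Omega)),\qquad \nabla y_\tau^m\to\nabla y\ \text{ and }\ L_\tau y_\tau\rightharpoonup Ly\ \text{ in }L^2(Q).$$
*The tracking terms of $J_\tau(y_\tau)$ then converge to $\frac12\|y-y_d\|^2$.*

*Proof.* (a) The mixed term in $\|L_\tau z\|_\Omega^2$ telescopes, so

$$e_n:=\int_0^{t_n}\|L_\tau z\|_\Omega^2\,dt=\int_0^{t_n}\|z_t\|_\Omega^2+\|\Delta z^m\|_\Omega^2\,dt+\|\nabla z_n\|_\Omega^2 .$$

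The bound for $\Delta z_n$ follows from $z_n=2\sum_{i\le n}(-1)^{n-i}z^m|_{(t_{i-1},t_i)}$.

(b) Let $r$ be either of the two expressions in $z$. The Lipschitz bound for $F$ gives $\|r\|\lesssim\|z\|_\tau$ and $e_n\le2\|r\|^2+C\sum_{i\le n}\tau_ie_i$. Gronwall's lemma yields $\|z\|_\tau\lesssim\|r\|$. Each time step is a fixed point problem in $H^1(\Omega)$ with contraction constant $\mathcal O(\sqrt\tau)$, and its solution lies in $H^2(\Omega)$. The continuous case follows in the standard way from the same energy identity. Minimizing sequences are therefore bounded and have strongly convergent gradients along a subsequence, so the direct method applies.

(c) The first convergence follows from (a) and the Arzelà–Ascoli theorem. Since $\|y_\tau^o\|\lesssim\tau$, also $y_\tau^m\to y$. Hence $\Delta y_\tau^m\rightharpoonup\Delta y$ and $(y_\tau)_t\rightharpoonup y_t$. Finally $\|\nabla(y_\tau^m-y)\|^2\le\|y_\tau^m-y\|\,\|\Delta(y_\tau^m-y)\|\to0$. □

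The lemma bounds $\nabla y_\tau^o$, but does not force it to vanish.

## 3 The limit of the discrete problems

Let $\mathcal G$ be the set of smooth functions $G(t,x,\zeta)$ on $\overline Q\times\mathbb R^d$ that vanish at $t=0$ and are periodic in $\zeta$ with respect to some cubic lattice. The mean value in $\zeta$ is denoted by $\langle\cdot\rangle$. Define

$$KG=\frac2a\,G-\frac a2\,\Delta_\zeta G_t,\qquad E(G)=\int_Q\langle(KG)^2\rangle,$$

$$J_\infty(y,G)=\frac12\|y-y_d\|^2+\frac\nu2\big\|Ly-\langle F_\rho(\nabla y,\nabla_\zeta G)\rangle\big\|^2+\frac\nu2E(G),$$

and $J_\infty(y)=\inf_{G\in\mathcal G}J_\infty(y,G)$. Thus $G$ is a second state, driven by a second control $KG$. The choice $G=0$ shows $J_\infty\le J$. Equality holds for (CN2), and for all schemes if $F=0$.

**Theorem 3.1.** *The functionals $J_\tau$ Γ-converge to $J_\infty$ in $L^2(Q)$, that is:*

(a) *If $y_\tau\to y$ in $L^2(Q)$ and $\liminf J_\tau(y_\tau)<\infty$, then $y\in Y$ and $J_\infty(y)\le\liminf J_\tau(y_\tau)$.*

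(b) *For every $y\in Y$ there are $y_\tau\in Y_\tau$ with $y_\tau\to y$ in $L^2(Q)$ and $J_\tau(y_\tau)\to J_\infty(y)$.*

*Moreover $\min J_\tau\to\min J_\infty$. Every sequence of discrete optimal states is precompact in $L^2(Q)$, and its accumulation points minimize $J_\infty$.*

We prepare the proof with two lemmas. The first constructs oscillations and the second extracts them from a given sequence.

**Lemma 3.2.** *For smooth $y\in Y$ and $G\in\mathcal G$ there are $y_\tau\to y$ with $J_\tau(y_\tau)\to J_\infty(y,G)$.*

*Proof.* Choose $\varepsilon$ with $\varepsilon/\tau\to1$ such that $1/\varepsilon$ is a multiple of the period of $G$. Write $G^\varepsilon(t,x)=G(t,x,x/\varepsilon)$. Let $z_\tau\in Y_\tau$ have the nodal values $(-1)^i\varepsilon G^\varepsilon(t_i)$. Then $z_\tau^o=\sigma\varepsilon(G^\varepsilon)^m$ and $z_\tau^m=\sigma\varepsilon(G^\varepsilon)^o$. Hence, uniformly on $Q$,

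$$z_\tau\to0,\quad\nabla z_\tau^m\to0,\quad\nabla z_\tau^o=\sigma(\nabla_\zeta G)^\varepsilon+o(1),\quad L_\tau z_\tau=\sigma(KG)^\varepsilon+o(1). \tag{3}$$

Let $f=F_\rho(\nabla y,\nabla_\zeta G)$, and let $Z$ be the periodic solution of $-\Delta_\zeta Z=f-\langle f\rangle$ with $\langle Z\rangle=0$. It is smooth and vanishes at $t=0$. For $y_\tau=I_\tau(y+\varepsilon^2Z^\varepsilon)+z_\tau$ we obtain, again uniformly,

$$U_\tau(y_\tau)=Ly-(\Delta_\zeta Z)^\varepsilon+\sigma(KG)^\varepsilon-f^\varepsilon+o(1)=Ly-\langle f\rangle+\sigma(KG)^\varepsilon+o(1).$$

In $\|U_\tau(y_\tau)\|^2$ the mixed term tends to zero by (2), and $\|(KG)^\varepsilon\|^2\to E(G)$. □

For functions $g$ on $Q$ put

$$K_\tau g=\frac2{\tau a}\,g-\frac{\tau a}2\,\Delta g_t .$$

For the spatial Fourier coefficient $\hat g(t)$ of a frequency $\omega\ne0$ this means

$$\widehat{K_\tau g}=D_\mu\gamma:=\frac\mu a\,\gamma+\frac a\mu\,\gamma',\qquad\gamma=|\omega|\hat g,\quad\mu=\frac2{\tau|\omega|}. \tag{4}$$

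The same formula with $\tau=1$ describes $K$. For real $\gamma$ with $\gamma(0)=0$,

$$\|D_\mu\gamma\|^2=\mu^2\|\gamma/a\|^2+\mu^{-2}\|a\gamma'\|^2+\gamma(T)^2 . \tag{5}$$

The same identity on $(0,t)$ gives $|\gamma(t)|\le\|D_\mu\gamma\|$. Thus $\|\nabla g\|\le\sqrt T\,\|K_\tau g\|$ whenever $g(0)=0$.

**Lemma 3.3.** *Let $z=z_\tau\in Y_\tau$ with $\|z\|_\tau$ bounded, and let $R\ge1$. There are orthogonal projections $P=P_{R,\tau}$ in $L^2(Q)$ and smooth functions $g=g_{R,\tau}$ with $g(0)=0$ and*

$$w:=K_\tau g=P(\sigma L_\tau z)$$

*such that*

(a) *$\limsup\|\nabla z^o-\sigma\nabla g\|\le C/R$ and $\|\nabla g\|\le\sqrt T\|w\|\le C$, with $C$ independent of $R$;*

(b) *$\tau^{-1}(\|g\|+\|g_t\|)+\|\nabla g_t\|+\|w_t\|\le C_R$;*

(c) *$P(\sigma v)\to0$ for every fixed $v\in L^2(Q)$, and hence $\sigma w\rightharpoonup0$.*

*Proof.* Let $\Pi$ be the projection onto the spatial frequencies with $1/R\le\tau|\omega|\le R$. They correspond to $\mu\in[2/R,2R]$. The solution operator $D_\mu^{-1}$ with zero initial value maps $L^2(0,T)$ into $H^1(0,T)$ and depends continuously on $\mu$ in the operator norm. In particular it is compact on $L^2(0,T)$. So there is $n=n(R)$ such that the projection $P_n$ onto polynomials in $t$ of degree at most $n$ satisfies

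$$\|D_\mu^{-1}(1-P_n)\|_{L^2\to L^2}\le1/R\qquad\text{for all }\mu\in[2/R,2R].$$

Put $P=P_n\Pi$ and define $g$ mode by mode through (4). Then (b) and the second part of (a) hold. Part (c) follows from $\|P(\sigma v)\|\le\|\Pi v\|\to0$.

It remains to compare $z^o$ and $g$. By Lemma 2.2(a),

$$\|\nabla(1-\Pi)z^o\|\le\frac1{R\tau}\|z^o\|+\frac\tau R\|\Delta z^o\|\le\frac CR .$$

Let $\tilde g\in Y_\tau$ have the nodal values $(-1)^i\Pi z_i$. Then $\tilde g^m=\sigma\Pi z^o$, $\tilde g^o=\sigma\Pi z^m$ and

$$\Pi(\sigma L_\tau z)=\frac2{\tau_i}\tilde g^m-\frac{\tau_i}2\Delta\tilde g_t\qquad\text{on }(t_{i-1},t_i).$$

Both terms on the right are bounded in $L^2(Q)$. Moreover $\tilde g-\tilde g^m=s(t)\tilde g^o$ with $|s|\le1$, and

$$\|\tilde g^o\|\le R^2\tau^2\|\Delta z^m\|,\qquad\|\nabla\tilde g^o\|\le R\tau\|\Delta z^m\|.$$

Therefore $\nabla\tilde g=\sigma\nabla\Pi z^o+o(1)$ and $K_\tau(\tilde g-g)=(1-P_n)\Pi(\sigma L_\tau z)+o(1)$ in $L^2(Q)$. By the choice of $n$, $\|\nabla(\tilde g-g)\|\le C/R+o(1)$. □

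*Proof of Theorem 3.1.* (a) Pass to a subsequence along which $J_\tau(y_\tau)$ converges to the lower limit. By Lemma 2.2, $\|y_\tau\|_\tau$ is bounded and $y\in Y$. Fix $R$ and apply Lemma 3.3 to $y_\tau$. With $u_\tau=U_\tau(y_\tau)$ and $f_\tau=F_\rho(\nabla y,\nabla g)$ we have

$$\limsup\|u_\tau-(L_\tau y_\tau-f_\tau)\|\le C/R .$$

The functions $f_\tau$ and $w$ are bounded and equicontinuous in $C([0,T],L^2(\Omega))$, so $(f_\tau,\sigma w)\to0$ by (2). Since $P$ is an orthogonal projection, $(L_\tau y_\tau,\sigma w)=\|w\|^2$. Hence

$$\limsup\big|(u_\tau,\sigma w)-\|w\|^2\big|\le C/R. \tag{6}$$

Along a further subsequence $f_\tau\rightharpoonup f$ and $\|w\|^2\to W$. From $\|u_\tau\|^2=\|u_\tau-\sigma w\|^2+2(u_\tau,\sigma w)-\|w\|^2$ and weak lower semicontinuity we get

$$\lim\|u_\tau\|^2\ge\|Ly-f\|^2+W-C/R. \tag{7}$$

Next we turn $g$ into an element of $\mathcal G$. Choose $\ell>0$ such that spatial translations by $\ell\eta$, $\eta\in(0,1)^d$, change $f$ and $\nabla y$ by at most $1/R$ in $L^2(Q)$. Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\int(1-\chi)\le1/R$. Set

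$$G_\tau(t,x,\zeta)=\tau^{-1}\chi(\eta)\,g(t,x+\ell\eta),\qquad\eta=\tau\zeta/\ell\in(0,1)^d,$$

and extend periodically in $\zeta$. By Lemma 3.3(b), the terms containing derivatives of $\chi$ are small: in $L^2(Q\times(0,1)^d)$,

$$\nabla_\zeta G_\tau=\chi(\eta)\nabla g(t,x+\ell\eta)+o(1),\qquad KG_\tau=\chi(\eta)\,w(t,x+\ell\eta)+o(1).$$

Thus $\limsup E(G_\tau)\le W$. With $Sv(x)=\int_{(0,1)^d}v(x+\ell\eta)\,d\eta$, Minkowski's inequality gives

$$\limsup\|\langle F_\rho(\nabla y,\nabla_\zeta G_\tau)\rangle-Sf_\tau\|\le C/R .$$

The operator $S$ is compact on $L^2(\Omega)$ and $f_\tau$ is equicontinuous, so $Sf_\tau\to Sf$ strongly. Also $\|Sf-f\|\le1/R$. Together with (7) this yields

$$J_\infty(y)\le\limsup J_\infty(y,G_\tau)\le\lim J_\tau(y_\tau)+C/R .$$

Now let $R\to\infty$.

(b) Smooth functions are dense in $Y$, and $J_\infty(\cdot,G)$ is continuous on $Y$. So (b) follows from Lemma 3.2, a diagonal argument and (a).

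Discrete minimizers satisfy $J_\tau(y_\tau)\le J_\tau(0)\le C$ and are precompact by Lemma 2.2. The remaining assertions follow from (a) and (b). □

The next result shows that a gap between the minima is caused by the optimization alone.

**Corollary 3.4.**

(a) *If $U_\tau(y_\tau)\to u$ in $L^2(Q)$, then $y_\tau\to y=U^{-1}(u)$ and $J_\tau(y_\tau)\to J(y)$.*

(b) *Let $\min J_\infty<\min J$. Then no subsequence of discrete optimal controls converges in $L^2(Q)$. If $F$ is convex, no accumulation point of discrete optimal states is a stationary point of $J$.*

*Proof.* (a) Here $(u_\tau,\sigma w)\to0$. So (6) and Lemma 3.3(a) give $\limsup\|\nabla y_\tau^o\|\le CR^{-1/2}$ for every $R$, along any subsequence as in Lemma 2.2(c). Hence every accumulation point satisfies $U(y)=u$.

(b) The first assertion follows from (a). Let $y$ minimize $J_\infty$ and let $J_\infty(y,G_n)\to J_\infty(y)$. The functions $b_n=\langle F_\rho(\nabla y,\nabla_\zeta G_n)\rangle-F(\nabla y)$ are bounded in $L^2(Q)$ and nonnegative by convexity. Let $b$ be a weak accumulation point. For $z(t,x)=t$ and all $s\in\mathbb R$ we have $J_\infty(y+sz,G_n)\ge J_\infty(y)$. In the limit this gives

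$$(y-y_d,z)+\nu(U(y)-b,1)=0 .$$

If $J'(y)z=0$, then $(b,1)=0$ and so $b=0$. Weak lower semicontinuity now gives $J_\infty(y)\ge J(y)\ge\min J$, a contradiction. □

## 4 Second order conditions and error analysis

Let $\bar y$ be a smooth stationary point of $J$. Put $\bar u=U(\bar y)$ and $M=\bar u\,F''(\nabla\bar y)$. Then

$$\nu^{-1}J''(\bar y)[z,z]=\|U'(\bar y)z\|^2+\nu^{-1}\|z\|^2-(M\nabla z,\nabla z).$$

We measure coercivity by

$$\lambda=\inf_{z\in Y\setminus\{0\}}\frac{J''(\bar y)[z,z]}{\nu\|U'(\bar y)z\|^2},\qquad\lambda_\tau(y)=\inf_{z\in Y_\tau\setminus\{0\}}\frac{J_\tau''(y)[z,z]}{\nu\|U_\tau'(y)z\|^2}.$$

The usual second order sufficient condition is $\lambda>0$. The discrete problem also depends on the number

$$\Lambda=\sup_{x,e,\gamma}\ \frac{\int_0^T e\cdot M(t,x)e\ \gamma(t)^2\,dt}{2\|\gamma/a\|\,\|a\gamma'\|+\gamma(T)^2}. \tag{8}$$

The supremum runs over $x\in\Omega$, unit vectors $e$, and $0\neq\gamma\in H^1(0,T)$ with $\gamma(0)=0$. By (5) the denominator equals $\min_{\mu>0}\|D_\mu\gamma\|^2$. It is at least $\int|(\gamma^2)'|+\gamma(T)^2\ge2\max\gamma^2$, and it tends to infinity for $\gamma=\sin(j\pi t/T)$, $j\to\infty$. Hence, with the spectral norm $|M|$,

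$$0\le\Lambda\le\frac12\max_x\int_0^T|M(t,x)|\,dt. \tag{9}$$

**Theorem 4.1.** *If*

- *$\bar y\in Y$ is a stationary point of $J$, and*
- *$\bar y$ and $y_d$ belong to $C^\infty(\overline Q)$,*

*then every sequence $y_\tau\in Y_\tau$ with $\|U_\tau(y_\tau)-\bar u^m\|=o(\tau^{d/2})$ satisfies*

$$\lambda_\tau(y_\tau)\to\min\{\lambda,\ 1-\theta\Lambda\}. \tag{10}$$

*Moreover:*

(a) *If $\lambda>0$ and $\theta\Lambda<1$, then for small $\tau$ there is a strict local minimizer $y_\tau$ of $J_\tau$ with*
$$\max_i\|y_\tau(t_i)-\bar y(t_i)\|_{H^1(\Omega)}+\|U_\tau(y_\tau)-\bar u^m\|\lesssim\tau^2 .$$

(b) *If $\theta\Lambda>1$, there is no sequence of local minimizers with control error $o(\tau^{d/2})$, in particular none of second order. Furthermore $J_\infty(\bar y)<J(\bar y)$. So if $\bar y$ is a global minimizer, then $\lim\min J_\tau<\min J$.*

Taylor expansion gives $U_\tau(I_\tau\bar y)=\bar u^m+\mathcal O(\tau^2)$ uniformly. By Lemma 2.2(b), the assumption on $y_\tau$ in (10) therefore means $\|y_\tau-I_\tau\bar y\|_\tau=o(\tau^{d/2})$. The next three lemmas use the assumptions of the theorem.

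**Lemma 4.2.** *$\lambda_\tau(I_\tau\bar y)\to\min\{\lambda,1-\theta\Lambda\}$.*

*Proof.* At $I_\tau\bar y$, the symmetry of $\rho$ gives

$$U_\tau'z=L_\tau z-F'(\nabla\bar y)\cdot\nabla z^m+\mathcal O(\tau)\|z\|_\tau,$$

$$\nu^{-1}J_\tau''[z,z]=\|U_\tau'z\|^2+\nu^{-1}\|z^m\|^2-(M\nabla z^m,\nabla z^m)-\theta(M\nabla z^o,\nabla z^o)+\mathcal O(\tau)\|z\|_\tau^2. \tag{11}$$

*Upper bound.* Interpolants of smooth $z\in Y$ give $\limsup\lambda_\tau\le\lambda$. Let $\delta>0$. Choose $x_0$, a smooth $\gamma$, and $e$ parallel to an integer vector, such that the quotient in (8) exceeds $\Lambda-\delta$. Let $\mu$ minimize $\|D_\mu\gamma\|$. Let $\psi$ be smooth and supported close to $x_0$, with $\|\psi\|_\Omega=1$. Then

$$G=\frac\mu{\sqrt2}\,\gamma(t)\,\psi(x)\sin\frac{2e\cdot\zeta}\mu \tag{12}$$

belongs to $\mathcal G$ and satisfies $E(G)=\|D_\mu\gamma\|^2$ and

$$\int_Q\langle M\nabla_\zeta G\cdot\nabla_\zeta G\rangle=\int_Qe\cdot Me\,\gamma^2\psi^2\ge(\Lambda-\delta)E(G). \tag{13}$$

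Inserting the functions (3) into (11) gives $\limsup\lambda_\tau\le1-\theta(\Lambda-\delta)$.

*Lower bound.* Let $\|U_\tau'z_\tau\|=1$, and let $z$ be the limit of a subsequence according to Lemma 2.2(c). Then $r_\tau=L_\tau z_\tau-Lz\rightharpoonup0$ and $U_\tau'z_\tau=U'(\bar y)z+r_\tau+o(1)$. With $\alpha=\|U'(\bar y)z\|^2\in[0,1]$ we get $\|r_\tau\|^2\to1-\alpha$. Apply Lemma 3.3 to $z_\tau$. By its part (c), $\limsup\|w\|^2\le1-\alpha$.

By (4), (8) and Parseval's identity,

$$(M(\cdot,x_0)\nabla v,\nabla v)\le\Lambda\|K_\tau v\|^2$$

for every fixed $x_0$ and smooth $v$ with $v(0)=0$. Choose a finite smooth partition $\sum_j\chi_j^2=1$ of $\Omega$ and points $x_j$ with $|M(t,x)-M(t,x_j)|\le1/R$ on the support of $\chi_j$. By Lemma 3.3(b), $\nabla(\chi_jg)=\chi_j\nabla g+o(1)$ and $K_\tau(\chi_jg)=\chi_jw+o(1)$. Taking $v=\chi_jg$ and summing over $j$ gives

$$(M\nabla g,\nabla g)\le\Lambda\|w\|^2+C/R+o(1).$$

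By Lemma 3.3(a), and since $R$ is arbitrary, $\limsup(M\nabla z_\tau^o,\nabla z_\tau^o)\le\Lambda(1-\alpha)$. Now (11) yields

$$\liminf\nu^{-1}J_\tau''[z_\tau,z_\tau]\ge\lambda\alpha+(1-\theta\Lambda)(1-\alpha)\ge\min\{\lambda,1-\theta\Lambda\}.\qquad\square$$

**Lemma 4.3.** *If $\|v_\tau\|_\tau=o(\tau^{d/2})$, then $\lambda_\tau(I_\tau\bar y+v_\tau)-\lambda_\tau(I_\tau\bar y)\to0$.*

*Proof.* Let $[z]=\max_i\|\nabla z_i\|_{L^4(\Omega)}$. The Gagliardo–Nirenberg inequality $\|f\|_{L^4}\lesssim\|f\|_{L^2}^{1-d/4}\|f\|_{H^1}^{d/4}$ and Lemma 2.2(a) give $[z]\lesssim\tau^{-d/4}\|z\|_\tau$. Write $y=I_\tau\bar y$ and $v=v_\tau$. Since $F''$ and $F'''$ are bounded,

$$\|(U_\tau'(y+v)-U_\tau'(y))z\|\lesssim[v][z],\qquad\|U_\tau''(y+v)[z,z]\|\lesssim[z]^2,$$

$$\|(U_\tau''(y+v)-U_\tau''(y))[z,z]\|_{L^1(Q)}\lesssim\|v\|_\tau[z]^2 .$$

Moreover $\|U_\tau(y+v)-U_\tau(y)\|\lesssim\|v\|_\tau$, and $U_\tau(y)$ is uniformly bounded. Apart from a term independent of $y$, $\nu^{-1}J_\tau''[z,z]$ equals $\|U_\tau'z\|^2+(U_\tau,U_\tau''[z,z])$. So numerator and denominator in $\lambda_\tau$ change by $o(1)\|z\|_\tau^2$. The denominator is equivalent to $\|z\|_\tau^2$, and the numerator is $\mathcal O(\|z\|_\tau^2)$ by (11). □

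**Lemma 4.4.** *$|J_\tau'(I_\tau\bar y)z|\lesssim\tau^2\|z\|_\tau$ for all $z\in Y_\tau$.*

*Proof.* Since $Y_\tau\subset Y$, we have $J'(\bar y)z=0$. At the time $t_{i-1/2}+s\tau_i/2$ we have $z=z^m+sz^o$. In $J_\tau'(I_\tau\bar y)z$ we may replace $U_\tau(I_\tau\bar y)$ by $\bar u(t_{i-1/2})$, at the cost $\mathcal O(\tau^2)\|z\|_\tau$. Now move $\Delta$ onto $\bar u$ and expand all smooth coefficients about $t_{i-1/2}$. By symmetry, both $J'(\bar y)z$ and $J_\tau'(I_\tau\bar y)z$ take the form

$$\sum_i\tau_i\Big[\nu(\bar u,z_t)_\Omega+(\bar y-y_d-\nu\Delta\bar u,z^m)_\Omega-\nu(\bar uF'(\nabla\bar y),\nabla z^m)_\Omega\Big]+\sum_i\tau_i^2\Big[(\beta_0,z^o)_\Omega+(\beta_1,\nabla z^o)_\Omega\Big]+\mathcal O(\tau^2)\|z\|_\tau ,$$

with all functions evaluated at $t_{i-1/2}$. The first sum is the same in both cases. The functions $\beta_0,\beta_1$ differ, but are smooth and independent of $\tau$. The coefficients $\tau_i^2\beta_j(t_{i-1/2})$ are $\mathcal O(\tau^2)$ and their increments are $\mathcal O(\tau^3)$. Since $z^o=(z_i-z_{i-1})/2$, summation by parts bounds the second sum by $C\tau^2\max_i\|z_i\|_{H^1(\Omega)}$. □

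*Proof of Theorem 4.1.* Lemmas 4.2 and 4.3 give (10).

(a) Since $7/4>d/2$, (10) shows that $J_\tau''(y)[z,z]\ge c_0\|z\|_\tau^2$ with $c_0>0$ on the ball $\|y-I_\tau\bar y\|_\tau\le\tau^{7/4}$. Hence $J_\tau$ has a unique minimizer $I_\tau\bar y+v$ on this ball, and

$$0\ge J_\tau(I_\tau\bar y+v)-J_\tau(I_\tau\bar y)\ge J_\tau'(I_\tau\bar y)v+\tfrac{c_0}2\|v\|_\tau^2 .$$

By Lemma 4.4, $\|v\|_\tau\lesssim\tau^2$. So the minimizer is an interior point, and Lemma 2.2 gives the error estimate.

(b) The first assertion follows from (10). Take $G$ from (12) with $\theta(\Lambda-\delta)>1$. Taylor expansion in $s$ gives

$$J_\infty(\bar y,sG)-J(\bar y)=\frac{\nu s^2}2\Big(E(G)-\theta\int_Q\langle M\nabla_\zeta G\cdot\nabla_\zeta G\rangle\Big)+\mathcal O(s^3).$$

By (13) this is negative for small $s>0$. □

## 5 Variable time step size

The function $a$ appears in $J_\infty$, so the time grid can be used to make oscillations expensive. Consider

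$$k(s)=\kappa^{-1}\log\big(1+(e^{\kappa T}-1)s\big),\qquad\kappa>0. \tag{14}$$

Here $a(t)$ is a multiple of $e^{-\kappa t}$.

**Theorem 5.1.** *There is $\kappa_0$, depending only on $d$, $F$, $y_d$, $\nu$ and $T$, with the following property. For the grids (14) with $\kappa\ge\kappa_0$ and every $\rho$, the functionals $J_\infty$ and $J$ have the same minimum and the same minimizers. Hence $\min J_\tau\to\min J$, and all accumulation points of discrete optimal states solve (1).*

No smoothness or uniqueness of the solution is assumed here.

**Lemma 5.2.** *For the grids (14), $E(G)\ge4\kappa\int_Q\langle|\nabla_\zeta G|^2\rangle$ for all $G\in\mathcal G$.*

*Proof.* We use the ground state substitution known from the Coulomb uncertainty inequality. Let $q=\mu^2/a^2$, so that $q'=2\kappa q$. For $\gamma(0)=0$, expanding the square and integrating by parts gives

$$\int_0^T\frac{(\gamma'+(q-2\kappa)\gamma)^2}q\,dt=\int_0^T\frac{\gamma'^2}q+(q-4\kappa)\gamma^2\,dt+\Big(1-\frac{2\kappa}{q(T)}\Big)\gamma(T)^2 .$$

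By (5) this implies $\|D_\mu\gamma\|^2\ge4\kappa\|\gamma\|^2$ for every $\mu>0$. Now use (4) and Parseval's identity in $\zeta$. □

*Proof of Theorem 5.1.* All constants in this proof are independent of $\kappa$ and $\rho$. Let $J_\infty(y,G)\le J(0)+1$, and put $b=\langle F_\rho(\nabla y,\nabla_\zeta G)\rangle-F(\nabla y)$. The bounds for $F'$ and $F''$ and the symmetry of $\rho$ give $|b|+b^2\le C\langle|\nabla_\zeta G|^2\rangle$. By Lemma 5.2,

$$\|b\|_{L^1(Q)}+\|b\|^2\le CE(G)/\kappa. \tag{15}$$

In particular $\|b\|\le1$ for large $\kappa$.

Let $y_b$ minimize $J^b(v)=\frac12\|v-y_d\|^2+\frac\nu2\|U(v)-b\|^2$ over $Y$. It exists as in Lemma 2.2(b). Since $J^b(y_b)\le J^b(y)\le J(0)+1$, it is bounded in $Y$. The function $p=\nu(U(y_b)-b)$ satisfies

$$(p,U'(y_b)z)=(y_d-y_b,z)\qquad\forall z\in Y. \tag{16}$$

We claim that $\|p\|_{L^\infty(Q)}\le C$. Consider the equation

$$\tilde p(t)=\int_t^Te^{(s-t)\Delta}\big[y_d-y_b-\operatorname{div}(\tilde p\,F'(\nabla y_b))\big](s)\,ds .$$

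For $0<t\le T$ we have $\|e^{t\Delta}\|_{L^2\to L^\infty}\lesssim t^{-d/4}$ and $\|e^{t\Delta}\operatorname{div}\|_{L^\infty\to L^\infty}\lesssim t^{-1/2}$. Both bounds are integrable, and $y_d-y_b$ is bounded in $C([0,T],L^2(\Omega))$. The contraction principle in $L^\infty(Q)$ with an exponential weight in time gives a solution with $\|\tilde p\|_{L^\infty(Q)}\le C$. It is a weak solution of the adjoint equation and thus satisfies (16). Since $U'(y_b)$ is surjective, $p=\tilde p$.

With (15) we conclude, for large $\kappa$,

$$\min J\le J(y_b)=J^b(y_b)+(p,b)+\tfrac\nu2\|b\|^2\le J^b(y)+\tfrac C\kappa E(G)\le J_\infty(y,G)-\tfrac\nu4E(G).$$

Since $J_\infty\le J$, the minima agree and every minimizer of $J$ minimizes $J_\infty$. Conversely, let $J_\infty(y,G_n)\to\min J$. Then $E(G_n)\to0$, and (15) gives $J(y)=\min J$. □

## 6 Examples

### 6.1 An explicit problem

Let $c>0$ with $\nu c(c+1)<4$, and let

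$$F(\xi)=\sqrt{1+|\xi|^2}-1,\qquad\bar y=c\Big(t-\frac{t^2}{2T}\Big),\qquad y_d=\bar y+\frac{\nu c}T. \tag{17}$$

Then $\bar u=c(1-t/T)$, $\nu\bar u_t=\bar y-y_d$ and $\bar u(T)=0$. So $\bar y$ is stationary, and $M=\bar u\,\mathrm{Id}$. In this example the threshold also decides the global question.

**Theorem 6.1.** *For the data (17), $\bar y$ is the unique global minimizer of $J$, and $\lambda>0$.*

(a) *If $\theta\Lambda\le1$, then $\min J_\tau\to\min J$ and the discrete optimal states $y_\tau$ converge to $\bar y$. If $\theta\Lambda>1$, then $\lim\min J_\tau<\min J$ and $\liminf\|y_\tau-\bar y\|>0$.*

(b) *On equidistant grids, $cT/(4\pi)\le\Lambda\le cT/4$. In particular (CN1) fails for $cT>4\pi$ and (G1) fails for $cT>12\pi$.*

(c) *On equidistant grids with $\theta>0$ and fixed $c$ and $\nu$, the ratio $(\lim_{\tau\to0}\min J_\tau)/\min J$ tends to zero as $T\to\infty$.*

*Proof.* From $(\bar u\nabla z,\nabla z)\le c\|z\|\|\Delta z\|\le\nu^{-1}\|z\|^2+\frac{\nu c^2}4\|Lz\|^2$ we get $\lambda\ge1-\nu c^2/4>0$.

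Let $z\in Y$, $G\in\mathcal G$ and $B=\langle F_\rho(\nabla z,\nabla_\zeta G)\rangle$. By stationarity,

$$\tfrac2\nu\big(J_\infty(\bar y+z,G)-J(\bar y)\big)=\nu^{-1}\|z\|^2+\|Lz-B\|^2-2(\bar u,B)+E(G).$$

The identity $2F+F^2=|\xi|^2$ and Jensen's inequality give

$$2B+B^2\le|\nabla z|^2+\theta\langle|\nabla_\zeta G|^2\rangle .$$

With $\varphi=\bar u/(1+\bar u)$ we have $(Lz-B)^2+\bar uB^2\ge\varphi(Lz)^2$. Since $\varphi$ is nonnegative and decreasing, $\int_0^T\varphi\frac d{dt}\|\nabla z\|_\Omega^2\,dt\ge0$, and hence $\int_Q\varphi(Lz)^2\ge\int_Q\varphi(\Delta z)^2$. Finally

$$\bar u\|\nabla z\|_\Omega^2\le\varphi\|\Delta z\|_\Omega^2+\tfrac14\bar u(1+\bar u)\|z\|_\Omega^2,\qquad\int_Q\bar u\langle|\nabla_\zeta G|^2\rangle\le\Lambda E(G),$$

the latter by (4) and (8). Altogether

$$\tfrac2\nu\big(J_\infty(\bar y+z,G)-J(\bar y)\big)\ge\Big(\frac1\nu-\frac{c(c+1)}4\Big)\|z\|^2+(1-\theta\Lambda)E(G).$$

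With $G=0$ this shows that $\bar y$ is the unique minimizer of $J$.

(a) If $\theta\Lambda\le1$, the same inequality shows that $\bar y$ is the unique minimizer of $J_\infty$, with value $J(\bar y)$. Theorem 3.1 applies. If $\theta\Lambda>1$, use Theorem 4.1(b) and Corollary 3.4(b).

(b) The upper bound is (9). For $\gamma=\sin(\pi t/T)$, the numerator in (8) is $cT/4$ and the denominator is $\pi$.

(c) Take (12) with $\psi=1$, $e=e_1$, $\mu=T^{-1/2}$ and $\gamma(t)=\gamma_1(t/T)$. Then $E(G)=\int_0^1(\gamma_1+\gamma_1')^2$ does not depend on $T$. Moreover $\langle F_\rho(0,\nabla_\zeta G)\rangle=\Phi(\gamma)$, where $\Phi$ is Lipschitz continuous, independent of $T$, and increases strictly from $0$ to $\infty$ on $[0,\infty)$. Given $\delta>0$, choose a smooth $\gamma_1$ with $\gamma_1(0)=0$ and $\int_0^1(c(1-s)-\Phi(\gamma_1(s)))^2ds\le\delta$. Then

$$\min J_\infty\le J_\infty(\bar y,G)\le\frac{\nu^2c^2}{2T}+\frac\nu2(\delta T+C_\delta),\qquad\text{whereas}\quad\min J\ge\frac{\nu c^2T}6 .$$

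Let $T\to\infty$ and then $\delta\to0$. □

**Remark 6.2.** The discrete solution of the linear problem ($F=0$) with this $y_d$ is constant in space, by uniqueness and translation invariance. It is second order accurate by Theorem 4.1(a). Since $F(0)=0$ and $F'(0)=0$, it also solves the nonlinear discrete optimality system. So for $\theta\Lambda>1$ the discretized optimality system has a second order accurate solution, but that solution is not a local minimizer of the discretized problem.

**Remark 6.3.** The exponential ratio of step sizes in Theorem 5.1 cannot be avoided. Let $r=\max a/\min a$ and $\eta(t)=\int_0^ta^{-2}$. Fix $\chi\in C_c^\infty(0,\infty)$ with $\chi=1$ on $[1,2]$. For $\gamma=\chi(\eta/\eta_0)$, the denominator in (8) is bounded independently of $a$ and $\eta_0$. Since $\eta(T/2)\le(1+r^2)\eta(T/4)$, we can choose $\eta_0$ such that $\gamma=1$ on a part of $[T/4,T/2]$ of length at least $T/(4+4\log_2(1+r^2))$. There $\bar u\ge c/2$, so $\Lambda\ge c_1cT/(1+\log r)$ with an absolute constant $c_1>0$. Convergence in the example thus requires $r\ge e^{c_1\theta cT-1}$.

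### 6.2 Finite elements in space

Let $V_h$ be the space of linear finite elements on the uniform Kuhn triangulation of $\Omega$ with grid spacing $h$. Let $\Delta_h$ be the discrete Laplacian and $P_h$ the $L^2$-projection. Define $J_{\tau h}$ like $J_\tau$, with nodal values in $V_h$ and the control

$$U_{\tau h}(y)=y_t-\Delta_hy^m-P_hF_\rho(\nabla y^m,\nabla y^o).$$

**Theorem 6.4.** *Let $\tau,h\to0$.*

(a) *If $\theta=0$ or $\tau/h\to0$, then $\min J_{\tau h}\to\min J$ for all data admitted in (1).*

(b) *Let $\theta>0$, let the time grid be equidistant, and let $\tau/h\to r\in(0,\infty]$. Suppose that the data are those of (17) and that*
$$\theta c>2\Big(\mu^2+\frac{\pi^2}{T^2\mu^2}\Big)\qquad\text{for some }\mu>0\text{ with }\mu^2>\frac1{3r^2}.$$
*Then $\limsup\min J_{\tau h}<\min J$. Such data exist for every $r$.*

*Proof.* (a) The energy identity and the Gronwall argument of Lemma 2.2 hold with $\Delta_h$. So a subsequence of discrete minimizers $y_{\tau h}$ converges in $C([0,T],L^2(\Omega))$ to some $y$. Testing with finite element functions shows $\Delta_hy_{\tau h}^m\rightharpoonup\Delta y$, so $y\in Y$. Then

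$$\|\nabla y_{\tau h}^m\|^2=-(\Delta_hy_{\tau h}^m,y_{\tau h}^m)\to\|\nabla y\|^2,$$

and $\nabla y_{\tau h}^m$ converges strongly. The inverse inequality gives $\|\nabla y_{\tau h}^o\|\lesssim\tau/h$, and for $\theta=0$ this term does not occur in $U_{\tau h}$. Hence $U_{\tau h}(y_{\tau h})\rightharpoonup U(y)$ and $\liminf\min J_{\tau h}\ge\min J$.

Conversely, let $R_h$ be the Ritz projection that preserves mean values. Since $\Delta_hR_h=P_h\Delta$, we have $J_{\tau h}(R_hI_\tau v)\to J(v)$ for all smooth $v\in Y$.

(b) Let $0<j<1/(2h)$, and let $v_h$ be the interpolant of $\cos(2\pi jx_1)$, scaled so that $\|\nabla v_h\|_\Omega=1$. It depends on $x_1$ only, has mean zero, and satisfies $|\nabla v_h|\le\sqrt2$. By translation invariance of the mesh it is an eigenfunction:

$$-\Delta_hv_h=\omega_h^2v_h,\qquad\omega_h^2=\frac6{h^2}\,\frac{1-\cos2\pi jh}{2+\cos2\pi jh}.$$

As $j$ varies, $\omega_h$ runs through $(0,\sqrt{12}/h)$ with bounded gaps. Since $\mu^2>1/(3r^2)$, we can choose $j$ such that $2/(\tau\omega_h)\to\mu$.

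Let $\gamma=\sin(\pi t/T)$, let $z$ have the nodal values $(-1)^i\gamma(t_i)v_h$, and put $y=I_\tau\bar y+sz$. Then $z\to0$, $\|\omega_hv_h\|_\Omega=1$, and

$$z_t-\Delta_hz^m=\sigma\,(D_\mu\gamma+o(1))\,\omega_hv_h,\qquad F_\rho(\nabla y^m,\nabla y^o)=\tfrac\theta2s^2\gamma^2|\nabla v_h|^2+\mathcal O(s^4)+o(1).$$

Since $\bar u$ is constant in space,

$$J_{\tau h}(y)=J(\bar y)+\frac{\nu s^2}2\Big[\frac T2\Big(\mu^2+\frac{\pi^2}{T^2\mu^2}\Big)-\frac{\theta cT}4\Big]+\mathcal O(s^3)+o(1),$$

where the $\mathcal O(s^3)$ term is uniform in $\tau$ and $h$. The bracket is negative, so a small fixed $s$ proves the inequality. For given $r$, the assumptions hold if we take $c$ large and then $\nu$ small. □

For instance, let $d=2$, $T=1$, $c=40$, $\nu=10^{-3}$ and $\tau=h$. The choice $\mu^2=\pi$ shows that the minima of (CN1) and (G1) eventually stay below the true minimum by a fixed amount. The minima of (CN2) converge to it.

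## 7 Conclusion

The three schemes share the commutation property, but for problem (1) they need not have the same limit. The midpoint scheme always converges to the given problem, which is a reason to prefer it. The Störmer–Verlet and Galerkin schemes are subject to an additional second order condition with threshold $\theta\Lambda=1$. Their minima converge for all data if the time steps decrease at a sufficiently large, data-dependent exponential rate, or if $\tau=o(h)$ in the setting of Section 6.2.

For general data we have not decided the case $\theta\Lambda=1$, and the condition $\theta\Lambda<1$ gives only a local statement. Domains with boundary, nonlinearities of superlinear growth and constraints are not covered.
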